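\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ipt}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Termwise Proof of the Monotonicity of the Multiplicative Algorithm for Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the multiplicative algorithm (MA) for optimal experimental design is monotonic, for the whole class of criteria introduced by Yu~\cite{Yu_10} and for every power $\lambda\in(0,1]$. The proofs of Yu and of Zhao~\cite{Zhao_25} both need a matrix inequality and two applications of Jensen's inequality. We replace all of these by one consequence of $2ab\le a^2+b^2$, summed over the design points. Its equality case gives the strict monotonicity of MA. Since the proof never divides by a weight, it also applies when MA sets some weights to zero. Together with a three-point example, this answers three questions of Zhao for the usual criteria: such a step preserves feasibility and monotonicity, but it may discard a point that every optimal design needs.
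\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal experimental design (OED) asks how to divide a budget of observations among $n$ candidate experiments so as to learn the most about a parameter $\theta\in\bbR^d$ (see e.g., Pukelsheim~\cite{Pukel_06}). Experiment $i\in[n]:=\{1,\ldots,n\}$ is described by its Fisher information matrix $A_i$, which we treat as known. A design is a vector $w$ in the simplex $\Delta_n:=\{w\ge0:\sum_{i=1}^n w_i=1\}$, and the information it provides is the \emph{moment matrix}
\[
\textstyle M(w):=\sum_{i=1}^n w_iA_i .
\]

We write $A\succeq0$ (resp.\ $A\succ0$) if $A$ is symmetric positive semi-definite (resp.\ definite), and $\bbS^d_{++}$ for the set of $d\times d$ matrices $A\succ0$. Thus $A_i\succeq0$ for all $i$. Matrices, symmetric or not, carry the inner product $\ipt{A}{B}:=\tr(A^\top B)$ and its norm $\|\cdot\|$. For a criterion $\phi:\bbS^d_{++}\to\bbR$, the design problem is
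\begin{equation}
\sup_{w\in\Delta_n^+}\;\{f(w):=\phi(M(w))\},\quad\mbox{where}\quad \Delta_n^+:=\{w\in\Delta_n:M(w)\succ0\}. \tag{OED}\label{eq:OED}
\end{equation}
It is convenient to express the criterion through the inverse moment matrix, by writing $\phi(M)=-\psi(M^{-1})$. The usual choices are
\begin{itemize}[itemsep=0pt]
\item the D-criterion: $\psi(X)=\ln\det X$,
\item the $p^{\rm th}$-mean criterion: $\psi(X)=\tr(X^p)$ with $p>0$, called the A-criterion when $p=1$,
\item the c-criterion: $\psi(X)=c^\top Xc$ with $c\ne0$.
\end{itemize}

\begin{algorithm}[t]
\caption{The Multiplicative Algorithm (MA)}\label{algo:MA}
\begin{algorithmic}
\State \textbf{Input}: a power $\lambda\in(0,1]$ and a design $w^0\in\Delta_n^+$ with positive entries
\State \textbf{For} $k=0,1,\ldots$, set
\[
w_i^{k+1}:=\frac{w_i^k\,\nabla_if(w^k)^\lambda}{\sum_{j=1}^n w_j^k\,\nabla_jf(w^k)^\lambda},\quad\forall\,i\in[n].
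\]
\end{algorithmic}
\end{algorithm}

A standard method for~\eqref{eq:OED} is the \emph{multiplicative algorithm} (MA) of Silvey, Titterington and Torsney~\cite{Silvey_78}, shown in Algorithm~\ref{algo:MA}. It performs no line search, so it is not evident that its steps improve the design. Monotonicity was first proved in special cases: for the D-criterion with $\lambda=1$~\cite{Titter_76,Pazman_86}, and for linear $\psi$ with $\lambda=1/2$ and rank-one $A_i$~\cite{Fellman_74,Torsney_83}. The general theorem is due to Yu~\cite{Yu_10}. It covers every $\lambda\in(0,1]$ under the following assumptions:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{a:diff} $\psi:\bbS^d_{++}\to\bbR$ is differentiable.
\item\label{a:iso} $\psi$ is isotonic, that is, $\nabla\psi(X)\succeq0$ for all $X\succ0$.
\item\label{a:conc} $\psi$ is concave, that is, $\psi(Y)-\psi(X)\le\ipt{\nabla\psi(X)}{Y-X}$ for all $X,Y\succ0$.
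\end{enumerate}
All the criteria above qualify, provided that $p\le1$. More recently, Chu and Li~\cite{Chu_26} obtained convergence rates for multiplicative updates by viewing them as mirror descent. Their framework includes the D-criterion, but it requires log-homogeneity and a second-order condition, which~\ref{a:diff} to~\ref{a:conc} do not provide.

We know of two proofs of the general theorem. With $w:=w^k$ and $v:=w^{k+1}$, both rest on the matrix inequality
\begin{equation}
\textstyle M(v)^{-1}\preceq M(w)^{-1}\Big(\sum_{i:\,w_i>0}(w_i^2/v_i)\,A_i\Big)M(w)^{-1}. \label{eq:old}
\end{equation}
Yu~\cite[Section~3]{Yu_10} obtains it from the optimality of weighted least squares, within a chain of auxiliary problems. Zhao~\cite[Section~2]{Zhao_25}, whose proof is the simpler one and the closest to ours, obtains it from a matrix Cauchy--Schwarz inequality. Both authors then bound the value of $\psi$ at the right-hand side of~\eqref{eq:old} by~\ref{a:conc}, and estimate the resulting product of two sums by applying Jensen's inequality to each factor.

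The contribution of this work is a proof that needs neither~\eqref{eq:old} nor Jensen's inequality. We keep Yu's idea of linearizing $\psi$ at $M(w)^{-1}$, but use the linearization directly at $M(v)^{-1}$, with no intermediate matrix. It then remains to compare two numbers, and this can be done one design point at a time. The only property of the power that enters this comparison is that $t^\lambda$ lies between $1$ and $t$. After the proof, we read off the conditions for strict monotonicity and give two examples. We end with the questions raised in~\cite[Section~3]{Zhao_25} on weights that become zero.

\section{A Termwise Proof of the Monotonicity of MA}\label{sec:proof}

We begin with the inequality that will be applied at each design point.

\begin{lemma}\label{lem:key}
Let $x$ and $y$ be vectors in a real inner product space, and let $r$ lie in the closed interval with endpoints $1$ and $\|x\|^2$. Then
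\begin{equation}
2\ipt{x}{y}\le\|x\|^2+r\|y\|^2+1-r. \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side is affine in $r$. At the two endpoints it equals $\|x\|^2+\|y\|^2$ and $\|x\|^2\|y\|^2+1$, and each of these is at least $2\|x\|\|y\|\ge2\ipt{x}{y}$.
\end{proof}

\noindent
We state the monotonicity theorem in the form given in~\cite[Theorem~1]{Zhao_25}.

\begin{theorem}[Monotonicity of MA]\label{thm:main}
Let $\psi$ satisfy~\ref{a:diff} to~\ref{a:conc}, and let $\lambda\in(0,1]$. Suppose that $w^k\in\Delta_n^+$ and that $\nabla_if(w^k)>0$ whenever $w_i^k>0$. Then $w^{k+1}\in\Delta_n^+$ and $f(w^{k+1})\ge f(w^k)$.
\end{theorem}

\begin{proof}
The designs $w:=w^k$ and $v:=w^{k+1}$ have the same support, so $M(v)\succ0$. Multiplying $\psi$ by a positive constant changes neither $v$ nor the claim. We may therefore assume that the denominator in Algorithm~\ref{algo:MA} equals one, so that $v_i=r_iw_i$ with $r_i:=\nabla_if(w)^\lambda$.

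Let $X:=M(w)^{-1}$, $Y:=M(v)^{-1}$ and $G:=\nabla\psi(X)\succeq0$, and put
\[
x_i:=A_i^{1/2}XG^{1/2}\quad\mbox{and}\quad y_i:=A_i^{1/2}YG^{1/2}.
\]
Since $(M(w)+tA_i)^{-1}=X-tXA_iX+O(t^2)$, the chain rule gives $\nabla_if(w)=\tr(GXA_iX)=\|x_i\|^2$. Hence $r_i$ lies between $1$ and $\|x_i\|^2$. Apply Lemma~\ref{lem:key} to $(x_i,y_i,r_i)$ and multiply by $w_i$:
\begin{equation}
2w_i\tr(GXA_iY)\le w_i\tr(GXA_iX)+v_i\tr(GYA_iY)+w_i-v_i. \label{eq:term}
\end{equation}
Now sum over $i$. As $\sum_iw_iA_i=X^{-1}$, $\sum_iv_iA_i=Y^{-1}$ and $\sum_iw_i=\sum_iv_i$, the result is
\begin{equation}
2\tr(GY)\le\tr(GX)+\tr(GY). \label{eq:sum}
\end{equation}
By~\ref{a:conc} and~\eqref{eq:sum}, we conclude that $f(w)-f(v)=\psi(Y)-\psi(X)\le\tr(GY)-\tr(GX)\le0$.
\end{proof}

\begin{remark}\label{rmk:Yu}
Lemma~\ref{lem:key} allows $x=0$ and $r=0$. The positivity of the partial derivatives was used only to ensure that $v$ is defined and $M(v)\succ0$. Yu's version~\cite[Theorem~1]{Yu_10} assumes instead that $\nabla\phi(M(w))\ne0$ and $M(v)\succ0$. In that case $G\ne0$, so $\sum_iw_i\nabla_if(w)=\tr(GX)>0$ and $v$ is defined. The proof above therefore gives this version too, without the limiting argument that~\cite{Yu_10} invokes when a weight drops to zero.
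\end{remark}

\begin{remark}
The same proof covers other updates. In Algorithm~\ref{algo:MA}, replace $t^\lambda$ by any continuous $h:(0,\infty)\to(0,\infty)$ such that $h(t)$ is nondecreasing and $h(t)/t$ is nonincreasing, for example $h(t)=\ln(1+t)$, and consider only the indices in the support of $w$. The denominator is an average of values of $h$, so it equals $h(\tau)$ for some $\tau>0$. Then $r_i:=v_i/w_i=h(\nabla_if(w))/h(\tau)$ lies between $1$ and $\nabla_if(w)/\tau$. The second paragraph of the proof, applied to $\psi/\tau$, now shows that $f(v)\ge f(w)$.
\end{remark}

\subsection{Strict monotonicity of MA}

The equality case of Lemma~\ref{lem:key} yields the known conditions for strict improvement (cf.~\cite[Section~4]{Yu_10} and~\cite[Propositions~1 and~2]{Zhao_25}).

\begin{prop}\label{prop:strict}
Under the hypotheses of Theorem~\ref{thm:main}, let $w^{k+1}\ne w^k$. If $\lambda<1$ or $\psi$ is strictly concave, then $f(w^{k+1})>f(w^k)$.
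\end{prop}

\begin{proof}
We keep the notation and normalization of the proof of Theorem~\ref{thm:main}. Choose $i$ with $v_i>w_i$, so that $w_i>0$, $r_i>1$ and $\|x_i\|>1$. Suppose that $f(v)=f(w)$. Then equality holds in~\ref{a:conc} for the pair $(X,Y)$, in~\eqref{eq:sum}, and hence in~\eqref{eq:key} for $(x_i,y_i,r_i)$.

If $\lambda<1$, then $1<r_i<\|x_i\|^2$. The difference of the two sides of~\eqref{eq:key} is a nonnegative affine function of $r\in[1,\|x_i\|^2]$ with an interior zero, so it vanishes at both endpoints. This forces $\|x_i\|=\|y_i\|$ and $\|x_i\|\|y_i\|=1$, contrary to $\|x_i\|>1$. If $\psi$ is strictly concave, then $Y=X$ and so $y_i=x_i$. The same difference at $r=r_i$ is then $(r_i-1)(\|x_i\|^2-1)>0$, again a contradiction.
\end{proof}

\subsection{Two Examples}

The first example shows that the range of $\lambda$ delivered by Lemma~\ref{lem:key} is exact. The second shows what can go wrong when a partial derivative vanishes.

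\begin{example}[{cf.~\cite[Example~1]{Zhao_25}}]
Take $n=d=2$, $M(w)={\rm Diag}(w_1,w_2)$ and the A-criterion. In terms of $\rho:=w_1/w_2$, we have $f(w)=-(2+\rho+\rho^{-1})$, and a step of MA replaces $\rho$ by $\rho^{1-2\lambda}$. If $\rho\ne1$, the objective value thus increases for $0<\lambda<1$, is unchanged for $\lambda=1$, and decreases for $\lambda>1$. Monotonicity is lost exactly when the ratios $r_i$ leave the interval in Lemma~\ref{lem:key}.
\end{example}

\begin{example}\label{eg:drop}
Take $n=3$, $d=2$, $A_i=a_ia_i^\top$ and the c-criterion, where
\[
a_1=(3,0)^\top,\quad a_2=(0,3)^\top,\quad a_3=(1,1)^\top,\quad c=(10,1)^\top.
\]
At the uniform design $w^0$ we have $M(w^0)^{-1}c=(3,0)^\top$. Since $\nabla_if(w)=(a_i^\top M(w)^{-1}c)^2$, we get $\nabla f(w^0)=(81,0,9)^\top$. Whatever the value of $\lambda$, the first step sets the second weight to zero, and no later step can restore it.

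If $w$ has support $\{i,j\}$ with $i\ne j$, and $c=\alpha a_i+\beta a_j$, then $f(w)=-\alpha^2/w_i-\beta^2/w_j$. As $c=3a_1+a_3$, every feasible design with $w_2=0$ satisfies
\[
f(w)=-9/w_1-1/w_3\le-(3+1)^2=-16.
\]
But also $c=\frac{10}{3}a_1+\frac13a_2$, so $f(\frac{10}{11},\frac1{11},0)=-\frac{121}{9}>-16$. Hence no optimal design has $w_2=0$, and the objective values of MA stay bounded away from the optimum.
\end{example}

\section{Discussion and an Open Problem}\label{sec:discuss}

Suppose that only $K^\top\theta$ is of interest, where $K\in\bbR^{d\times s}$ has rank $s$. The moment matrix may then be singular. A design $w$ is called \emph{feasible} if $\calR(K)\subseteq\calR(M(w))$, where $\calR$ denotes the range, and one maximizes
\[
F(w):=-\psi(K^\top M(w)^\dagger K)
\]
over the feasible designs. Here $\psi$ is defined on $\bbS^s_{++}$ and $\dagger$ denotes the pseudo-inverse. A step of MA applies the formula of Algorithm~\ref{algo:MA} to $F$ on the support of $w$, where the partial derivatives exist, and leaves the other weights at zero.

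For a step that sets a positive weight to zero, Zhao~\cite[Section~3]{Zhao_25} asked (i) whether the new design is feasible, (ii) whether it is at least as good as the old one, and (iii) whether some optimal design also omits the discarded point. Because Lemma~\ref{lem:key} allows $r=0$, our proof carries over to this setting.

\begin{prop}\label{prop:singular}
Let $\psi$ satisfy~\ref{a:diff} to~\ref{a:conc} on $\bbS^s_{++}$, with $\nabla\psi\succ0$ everywhere, and let $\lambda\in(0,1]$. If $w^k$ is feasible, then $w^{k+1}$ is well defined and feasible, and $F(w^{k+1})\ge F(w^k)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:singular}.
\end{proof}

\noindent
This answers (i) and (ii) affirmatively for the D-, A- and $p^{\rm th}$-mean criteria ($p\le1$) of any subsystem, and for the c-criterion, which is the case $K=c$ and $\psi(t)=t$. The hypothesis $\nabla\psi\succ0$ cannot simply be dropped: with $K=I_d$ and a singular $\nabla\psi$, feasibility is lost in~\cite[Example~2]{Zhao_25}.

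The answer to (iii) is negative, by Example~\ref{eg:drop}. There $c$ is not a multiple of any $a_i$, so taking $K=c$ adds no feasible designs and leaves the problem unchanged. That example, however, depends on a partial derivative being exactly zero. We do not know whether, for the c-criterion and $\lambda\in(0,1)$, the objective values of MA converge to the optimum from almost every starting point.

\appendix

\section{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

Write $w:=w^k$ and $M:=M(w)$, and let $i$ range over the support of $w$. We use the fact that the range of a sum of positive semi-definite matrices is the sum of their ranges. Put $X:=M^\dagger K$. Feasibility gives $MX=K$, and since $K$ has rank $s$, we have $K^\top X=X^\top MX\succ0$. Let $G:=\nabla\psi(K^\top X)\succ0$ and $x_i:=A_i^{1/2}XG^{1/2}$.

Since $\calR(A_i)\subseteq\calR(M)$, inversion on the subspace $\calR(M)$ gives $(M+tA_i)^\dagger=M^\dagger-tM^\dagger A_iM^\dagger+O(t^2)$. Hence $\nabla_iF(w)=\tr(GX^\top A_iX)=\|x_i\|^2$. These numbers are not all zero, because $\sum_iw_i\|x_i\|^2=\tr(GK^\top X)>0$. Thus $v:=w^{k+1}$ is well defined, and after rescaling $\psi$ we may assume that $v_i=r_iw_i$ with $r_i:=\|x_i\|^{2\lambda}$.

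If $v_i=0$, then $x_i=0$, and so $A_iX=0$ because $G\succ0$. Therefore
\[
\textstyle K=MX=\sum_{i:\,v_i>0}w_iA_iX,
\]
which shows that $\calR(K)\subseteq\calR(M(v))$. So $v$ is feasible.

Finally, put $Y:=M(v)^\dagger K$ and $y_i:=A_i^{1/2}YG^{1/2}$. Apply Lemma~\ref{lem:key} to $(x_i,y_i,r_i)$, multiply by $w_i$ and sum. Since $X^\top MY=K^\top Y=Y^\top M(v)Y$, we obtain
\[
2\tr(GK^\top Y)\le\tr(GK^\top X)+\tr(GK^\top Y).
\]
By~\ref{a:conc}, $F(w)-F(v)=\psi(K^\top Y)-\psi(K^\top X)\le\ipt{G}{K^\top Y-K^\top X}\le0$. \qed

\end{document}
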